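# Truncated Primal-Dual Fixed-Point Iterations Can Make Langevin Algorithms Exponentially Slow on Total Variation Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal Langevin algorithms are often run with a fixed number $K$ of inner iterations for the proximity subproblem. We study what this can cost in mixing time for the unadjusted primal-dual fixed-point algorithm (ULA-PDFP) of Cai, Li and Zhang. Let $d$ be the number of pixels, $\beta$ the weight of an anisotropic total variation prior and $\rho$ the Moreau parameter. Suppose that $\rho\beta^2$ and the image width exceed a constant times $\sqrt K$. For every $K\geq3$ we construct a Gaussian likelihood of bounded condition number for which the algorithm, with standard inner step sizes, needs $\exp(c\,d\rho\beta^2/K)$ iterations to mix. The same holds for $K=2$ with another admissible primal step size. On the same posterior, with Langevin step size $\rho$, one inner iteration or the exact proximity operator gives mixing in $O(\log(d\rho\beta^2))$ iterations. For $K\geq3$, an upper bound shows that the exponent is sharp up to a constant factor. For large $\rho\beta^2$ and wide images, the construction can also make a projection of the chain approximately follow any prescribed continuous vector field on a ball.

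## 1. Introduction

Bayesian image reconstruction often leads to a posterior $\pi\propto e^{-U}$ whose energy $U(x)=f(x)+g(Bx)$ is convex but not differentiable. The total variation (TV) prior is the standard example. Proximal Langevin algorithms [3, 4] handle such targets by using a proximity operator in place of the gradient. If this operator is exact and $f$ is strongly convex, each update is a contraction followed by Gaussian noise, so the chain quickly forgets its starting point. For the TV prior, however, the operator has to be approximated by an inner iteration.

Cai, Li and Zhang [1] proposed to stop after $K$ steps of the primal-dual fixed-point (PDFP) method [2], resetting the dual variable each time. Assuming that $BB^T$ is invertible, they proved a moment bound for every $K$ and an error bound that becomes small for large $K$ and small step size. Their experiments favor $K=1$. One would like to extend their theory by showing that a fixed $K$ costs only a bias, while the chain still converges quickly to its own limit.

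The literature on inexact Langevin algorithms concentrates on the bias. Error bounds are known for inaccurate gradients [5], inexact proximal points [6, 7] and perturbed drifts [8]. Chains that keep the dual variable are analyzed in [9]. It is understood that inexact proximity operators can lose the regularity of exact ones [6, 10]. In optimization, too few inner steps have been observed to destabilize an accelerated outer loop [11], whereas warm starts can guarantee convergence with a fixed number of inner steps [12].

The closest negative result we know is due to Bou-Rabee [13]. He shows that a kinetic Langevin splitting can be metastable on a strongly convex potential, through cycles caused by its tuning. We are not aware of a mixing time lower bound caused by truncating a proximal solver.

We show that the hoped-for extension is false, and we measure by how much it fails.

* **Lower bound (Theorem 5.2).** Let $K\geq2$, and let $\rho\beta^2$ and the image width be at least a constant times $\sqrt K$. Then some TV posterior with a well-conditioned Gaussian likelihood has mixing time at least $\exp(c\,d\rho\beta^2/K)$, for every Langevin step size. The primal step size is the standard one for $K\geq3$ and equals $\rho$ for $K=2$. For one-dimensional signals, the examples satisfy the assumptions that [1] makes on $f$, $g$ and $B$.
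* **Upper bound (Theorem 3.2).** For $K\geq3$, no posterior with comparable parameters has a larger exponent, up to a constant factor. For $K=1$ and for the exact operator there is no exponential factor at all. No rank condition on $B$ is needed.
* **Arbitrary dynamics (Theorem 5.3).** For every $K\geq2$, large $\rho\beta^2$ and wide images, a projection of the chain can be made to follow any continuous vector field on a ball, to any accuracy.

The cause is a one-way interaction between neighboring edges. A dual variable that has reached its bound by step $K$ no longer responds to the input. The time at which it got there does respond, and this time affects its neighbors.

Section 2 recalls the algorithm and Section 3 gives the upper bound. Section 4 studies the iteration on a segment of pixels. Section 5 couples many segments to obtain the lower bounds, and Section 6 concludes. The longer proofs are in the appendix.

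## 2. The approximate PDFP based Langevin algorithm

### 2.1. The algorithm

Let $f:\mathbb R^d\to\mathbb R$ be $m$-strongly convex with $M$-Lipschitz gradient, where $m>0$. Let $g$ be convex and $C$-Lipschitz, so that the domain of its conjugate $g^*$ lies in the ball of radius $C$. Let $x^*$ minimize $U=f+g\circ B$. The admissible parameters in [1] are
$$\rho>0,\qquad 0<\delta\leq\rho,\qquad 0<\lambda\leq\|B\|^{-2},\qquad 0<\gamma<\frac{2}{M+1/\rho}.$$
We call $\gamma=1/(M+1/\rho)$ the standard primal step size, and we write
$$\alpha=\frac\gamma\rho,\qquad \tau=\frac\delta\rho,\qquad \Lambda=\frac{\gamma^2C^2}{\lambda\rho}.$$

Given $\theta$, the inner iteration starts from $x_0=\theta$, $v_0=0$ and computes
$$\begin{aligned}w_k&=x_k-\gamma\nabla f(x_k)-\alpha(x_k-\theta),\\ v_{k+1}&=\operatorname{prox}_{\frac\lambda\gamma g^*}\Big(v_k+\tfrac\lambda\gamma B(w_k-\gamma B^Tv_k)\Big),\\ x_{k+1}&=w_k-\gamma B^Tv_{k+1}.\end{aligned}\tag{2.1}$$
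ULA-PDFP is the Markov chain
$$\theta_{n+1}=(1-\tau)\theta_n+\tau\,x_K(\theta_n)+\sqrt{2\delta}\,\xi_n,\qquad \xi_n\sim\mathcal N(0,I).\tag{2.2}$$
The case $K=\infty$ means $x_\infty=\operatorname{prox}_{\rho U}$.

### 2.2. Definitions and known results

We write $|\cdot|$ for the Euclidean norm and $t_+=\max(t,0)$. The total variation distance between laws is $\|\cdot\|_{\rm var}\in[0,1]$. The letters $A$ and $c$ denote large and small positive constants that may change from line to line.

**Definition 2.1.** Let $\mathbf P$ be the kernel of (2.2) and $\nu_K$ its invariant law. The mixing time from distance $R$ is
$$t_{\rm mix}(R)=\min\Big\{n:\ \sup_{|\theta-x^*|\leq R}\|\mathbf P^n(\theta,\cdot)-\nu_K\|_{\rm var}\leq\tfrac14\Big\}.$$

**Definition 2.2.** A *TV posterior* of weight $\beta$ on a rectangular grid with $d$ pixels has the energy
$$U(x)=\tfrac12\langle x-y,H(x-y)\rangle+\beta\|Bx\|_1,$$
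where $H\succ0$ and $B$ takes forward differences along the edges of the grid. Here $m$ and $M$ are the extreme eigenvalues of $H$. A grid with one row is called a signal.

For a TV posterior, $\Lambda\leq2d\rho\beta^2/\lambda$. The usual dual step sizes, $\lambda=1/4$ for signals and $\lambda=1/8$ for images, are admissible. For signals, $BB^T$ is invertible.

We use three known facts.

1. If $\varphi$ is $L$-Lipschitz and $\xi\sim\mathcal N(0,I)$, then $\mathbb P(\varphi(\xi)\geq\mathbb E\varphi(\xi)+t)\leq e^{-t^2/(2L^2)}$ for $t>0$ [19, Theorem 5.6].
2. Any two laws satisfy $\|\nu-\nu'\|_{\rm var}\leq1-\frac12e^{-\mathrm{KL}(\nu\|\nu')}$ [18, Lemma 2.6].
3. Linear combinations of the functions $L(u)_+$, with $L$ affine, are uniformly dense in the continuous functions on a closed ball [17].

## 3. Convergence results

In this section the constants depend only on a positive lower bound for $\gamma m$. We first bound the error of the last inner iterate.

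**Lemma 3.1.** *Let the parameters be admissible, with $\gamma\leq1/(M+1/\rho)$. Then for all $\theta$ and $K\geq1$,*
$$|x_K(\theta)-\operatorname{prox}_{\rho U}(\theta)|^2\leq\frac AK\Big(|\theta-\operatorname{prox}_{\rho U}(\theta)|^2+\rho\Lambda\Big).$$

*Proof.* See Appendix A.1. ∎

Lemma 5.2 of [1] has a factor $\eta^K$ in place of $A/K$, where $\eta<1$ only if $BB^T$ is invertible. That condition fails on any grid containing a cycle. Their error analysis uses $\eta^K$ only through that lemma, so for $K>A$ it carries over with $A/K$.

**Theorem 3.2.** *Under the conditions of Lemma 3.1, the chain has a unique invariant law, and*
$$t_{\rm mix}(R)\leq A\,\frac\rho\delta\,\log\Big(2+\Lambda+d+\frac{R^2}\rho\Big)\exp\Big(A\,\frac{\Lambda+d}K\Big).$$
*For $K=1$ and $K=\infty$ the exponential factor can be omitted, and the condition on $\gamma$ can be relaxed to $\gamma\leq\min(\rho,1/M)$.*

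*Proof.* See Appendix A.2. ∎

The exponential factor is thus absent at both ends of the range of $K$. The next two sections show that it is really present in between.

## 4. The PDFP iteration on a segment

### 4.1. Cells and their stability

From now on we consider TV posteriors and fix $\lambda\in(0,1/4]$. We measure pixel values in units of $\gamma\beta$ and dual variables in units of $\beta$. The last two lines of (2.1) become
$$v_{k+1}=\Pi\big(v_k+\lambda B(w_k-B^Tv_k)\big),\qquad x_{k+1}=w_k-B^Tv_{k+1},$$
where $\Pi$ clips each entry to $[-1,1]$.

Our building block is a segment of $\ell\geq3$ pixels with a large upward jump at each end. On these two edges the dual variable equals $1$ from the first step on. Let $D$ be the $(\ell-1)\times\ell$ difference matrix, $G=DD^T$, and $\mathbf e=(1,0,\dots,0,-1)^T$. With $\gamma H=\mu I$ and data $y\in\mathbb R^\ell$, the iteration on the segment starts from $x_0=\theta$, $v_0=0$ and reads
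$$\begin{aligned}w_k&=(1-\alpha-\mu)x_k+\alpha\theta+\mu y,\\ v_{k+1}&=\Pi\big(v_k+\lambda D(w_k-D^Tv_k-1_{k\geq1}\mathbf e)\big),\\ x_{k+1}&=w_k-D^Tv_{k+1}-\mathbf e.\end{aligned}\tag{4.1}$$
We call (4.1) a *cell*, and we use two types.

* **Type I:** $\alpha+\mu=1$ and $0<\mu\leq1/2$. This corresponds to the standard primal step size.
* **Type II:** $K=2$, $\ell=3$, $\alpha=1$ and $\mu=1/2$. This corresponds to $\gamma=\rho$, which is admissible here.

Every $x\in\mathbb R^\ell$ can be written uniquely as $\bar x\mathbf 1+D^Tp$. We put $\|x\|_*=\max(\ell|\bar x|,\|p\|_\infty)$. Since $-p$ consists of the partial sums of $x-\bar x\mathbf 1$,
$$\|x\|_*\leq2\max_j|x_1+\dots+x_j|\leq2\sqrt\ell\,|x|.\tag{4.2}$$
This norm is suggested by the taut string description of TV denoising [16].

A *pattern* is a matrix $\Gamma\in\mathbb R^{\ell\times r}$ with zero column sums. Its size $[\Gamma]$ is $\ell$ times the sum of the Euclidean norms of the rows of $D\Gamma$.

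**Lemma 4.1.** *Compare a run of a cell from $\theta$ with data $y$ to a run from $\theta'$ that uses the data $y+\Gamma a_k$ in step $k$, where $|a_k|\leq a$. With $q_0=\max(1-\mu,15/16)$ and an absolute constant $A$,*
$$\|x_K-x_K'\|_*\leq q_0\|\theta-\theta'\|_*+A[\Gamma]a,\qquad \max_{k\leq K}\|v_k-v_k'\|_\infty\leq A\big(\|\theta-\theta'\|_*+[\Gamma]a\big).$$

*Proof.* Let $\Delta$ denote differences between the runs. The matrix $P=I-\lambda G$ has nonnegative entries and row sums at most $1$. There are diagonal matrices $S_k$ with entries in $[0,1]$ such that
$$\Delta v_{k+1}=S_k(P\Delta v_k+\lambda D\Delta w_k).$$
By the triangle inequality we may treat the two perturbations separately.

First let $a=0$. Denote the $p$-components of $\Delta\theta$ and $\Delta w_k$ by $p$ and $p_k$. The $p$-component of $\Delta x_{k+1}$ is
$$p_k-\Delta v_{k+1}=(I-S_k)p_k+S_kP(p_k-\Delta v_k).$$
For type I we have $p_k=\alpha p$, and induction gives $\|\alpha p-\Delta v_k\|_\infty\leq\alpha\|p\|_\infty$. The mean is multiplied by $\alpha$.

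For type II we have $\|\Delta v_1\|_\infty=\|\lambda S_0Gp/2\|_\infty\leq\frac38\|p\|_\infty$ and $p_1=\frac34p+\frac12\Delta v_1$. Hence $p_1$ and $p_1-\Delta v_1$ both have norm at most $\frac{15}{16}\|p\|_\infty$. The mean is multiplied by $3/4$.

Now let $\theta=\theta'$, and let $\mathbf r$ be the vector of row norms of $D\Gamma$. For type I, $|\Delta v_{k+1}|\leq P|\Delta v_k|+\lambda a\mathbf r$ entrywise, so $|\Delta v_k|\leq aG^{-1}\mathbf r$. The entries of $G^{-1}$ lie in $[0,\ell/4]$, and $\Gamma=D^TG^{-1}D\Gamma$. Both estimates follow. For type II they follow from Lipschitz continuity, because $K$ and $\ell$ are fixed. ∎

### 4.2. The response of a cell

By Lemma 4.1, the map $\theta\mapsto x_K$ has a unique fixed point $\vartheta(y)$. Using the run from this point, we define the *response*
$$\mathcal V(y)=\sum_{k=1}^K(1-\alpha)^{K-k}v_k,$$
with $0^0=1$. We have $\|\mathcal V\|_\infty\leq2$. The maps $u\mapsto\vartheta(y+\Gamma u)$ and $u\mapsto\mathcal V(y+\Gamma u)$ are Lipschitz into $\|\cdot\|_*$ and $\|\cdot\|_\infty$ respectively, with constant $A[\Gamma]/(1-q_0)$.

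For type I, $w_k=w$ does not depend on $k$. Any $w\in\mathbb R^\ell$ arises at the fixed point for the data
$$y=w+\frac\alpha\mu(D^Tv_K+\mathbf e).\tag{4.3}$$

An exact dual solution depends monotonically on $Dy$. The next lemma shows that the truncated response does not, because the second edge acts on the first and feels essentially nothing in return.

**Lemma 4.2.** *Let $\ell=3$. Take the cell of type II if $K=2$ and a cell of type I if $K\geq3$. There are $y^0\in\mathbb R^3$ and $\omega\in(0,1/3]$ such that, for $\zeta$ in a neighborhood of $0\in\mathbb R^2$,*
$$\frac{\mathcal V(y^0+D^TG^{-1}\zeta)-\mathcal V(y^0)}\omega=\big(\zeta_1+\varsigma\langle\mathbf a,\zeta\rangle_+,\ 0\big)+1_{K\geq3}\,O(\mu).$$
*Here $\varsigma=\pm1$ and $\mathbf a_2\neq0$. The neighborhood, $\varsigma$, $\mathbf a$ and the implied constant depend only on $K$ and $\lambda$.*

*Proof.* We exhibit fixed points with two parameters $|a|,|b|\leq1/4$. All primal vectors have mean zero. The data for $a=b=0$ are $y^0$, and $\zeta=D(y-y^0)$.

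*The case $K\geq3$.* Let $Dw=(a-2,(1-b)/\lambda)$ and $\varrho=1-2\lambda$. Then $v_1=(\lambda(a-2),1-b_+)$, and for $k\geq2$
$$v_k=\Big(-2\lambda\varrho^{k-1}+\frac{1-\varrho^k}2a-\lambda\varrho^{k-2}b_+,\ 1\Big).$$
Indeed, the first entry stays in $(-1,1)$, and the second entry before clipping is at least $\frac34\varrho+\frac34>1$.

Put $s=\frac12(1-\varrho^K)a-\lambda\varrho^{K-2}b_+$. By (4.3),
$$\zeta_1=a+2\alpha s/\mu,\qquad \zeta_1+2\zeta_2=a-2b/\lambda.$$
The first equation expresses $a$ as a combination of $\zeta_1$ and $b_+$ with coefficients in $[0,1]$. Since $2/\lambda\geq8$, the second then determines $b$, and $|a|+|b|\leq A|\zeta|$. Thus every small $\zeta$ is attained.

We have $s=O(\mu)$. With $k_0=2\lambda\varrho^{K-2}/(1-\varrho^K)\in(0,1]$, this gives
$$a=k_0b_++O(\mu),\qquad b_+=\frac{(-\zeta_1-2\zeta_2)_+}{2/\lambda-k_0}+O(\mu).$$
Relative to $a=b=0$, the first entry of $v_{K-1}$ changes by $(s-\lambda a)/\varrho$. Hence the first entry of $\mathcal V$ changes by
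$$s-\mu\lambda a/\varrho+O(\mu^2)=\tfrac\mu2(\zeta_1-a/\varrho)+O(\mu^2).$$
The second entry changes by $-\mu^{K-1}b_+=O(\mu^2)$. The claim holds with $\omega=\mu/2$ and $\varsigma=-1$.

*The case $K=2$.* Put $z=Dw_0$. The fixed point condition is $y=x_1+2(D^Tv_2+\mathbf e)$. Substituting it and $\theta=2w_0-y$ into (4.1) gives the equivalent system
$$v_1=\Pi(\lambda z),\qquad v_2=\Pi\big(v_1+\lambda(z-Gv_2+\mathbf 1)\big),\qquad Dy=z+G(2v_2-v_1)-\mathbf 1.$$
For $z=(a-1,(1-b)/\lambda)$ it is solved by $v_1=(\lambda(a-1),1-b_+)$ and $v_2=(s,1)$, where $s=2\lambda a/(1+2\lambda)$.

With $k_0=1-2\lambda+8\lambda/(1+2\lambda)\geq1$, we obtain $\zeta_1=k_0a-b_+$ and $\zeta_1+2\zeta_2=a+3b_+-2b/\lambda$. Eliminating $a$ gives
$$(1-1/k_0)\zeta_1+2\zeta_2=(3+1/k_0)b_+-2b/\lambda.$$
The right side is strictly decreasing and positively homogeneous in $b$. So every small $\zeta$ is attained, and $b_+=\langle\mathbf a,\zeta\rangle_+$ with $\mathbf a_2\neq0$. Finally, $\mathcal V=(s,1)$ and $s=\omega(\zeta_1+b_+)$, with $\omega=2\lambda/((1+2\lambda)k_0)$. ∎

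On three pixels the effect decays geometrically in $K$. On segments of length about $\sqrt K$ it survives with uniform constants.

**Lemma 4.3.** *There are $K_0,c,A$, depending only on $\lambda$, with the following property. For $K\geq K_0$ there are a cell of type I with $\mu=1/2$ and $\ell\leq\sqrt K$, and data $y^\pm$ with equal means, such that*
$$\|y^\pm\|_\infty\leq A,\qquad [y^+-y^-]\leq A,\qquad \ell\,\big\langle\mathcal V(y^+)-\mathcal V(y^-),D(y^+-y^-)\big\rangle\leq-c.\tag{4.4}$$

*Proof.* See Appendix A.3. ∎

## 5. Lower bounds

We now fill the grid with cells and couple them weakly through the likelihood. The matrix $H$ will be a multiple of the identity minus a matrix of rank $r$. This is a denoising model with white noise and $r$ additional noise components.

The cells relax quickly, and their responses drive an $r$-dimensional slow variable, as in the classical averaging principle [20]. For data $y_1,\dots,y_T\in\mathbb R^\ell$ and patterns $\Gamma_1,\dots,\Gamma_T\in\mathbb R^{\ell\times r}$, the slow variable follows $\dot u=-\mathcal F(u)$, where
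$$\mathcal F(u)=m_0u+b_0+\frac\ell T\sum_{j=1}^T(D\Gamma_j)^T\,\mathcal V(y_j+\Gamma_ju).\tag{5.1}$$

**Lemma 5.1.** *Fix a cell of either type. Suppose that $\|y_j\|_\infty,[\Gamma_j],|b_0|\leq A_0$, and let $m_0,\varepsilon\in(0,1]$ and $R_0\geq1$. There are $c,A>0$ and $h_0\in(0,\varepsilon]$, depending only on $\mu,r,T,A_0,m_0,\varepsilon,R_0$, for which the following holds.*

*Let $\rho\beta^2\geq A\ell$ and let the grid have at least $A\ell$ columns. Put $\gamma=\alpha\rho$ and $E_\ell=d\rho\beta^2/\ell^2$. Then there exist:*

* *a TV posterior with $cI\preceq\rho H\preceq I$ and $\gamma M=\mu$;*
* *an affine map $\mathsf u:\mathbb R^d\to\mathbb R^r$ with Lipschitz constant at most $A(\rho E_\ell)^{-1/2}$;*
* *for each $|u_0|\leq R_0$, a point $\theta_0$ with $\mathsf u(\theta_0)=u_0$ and $|\theta_0-x^*|\leq A\rho\beta\sqrt d$.*

*For any $\delta\in(0,\rho]$, put $h=h_0\delta/\rho$ and $u_n=\mathsf u(\theta_n)$. With probability at least $1-e^{-cE_\ell}$,*
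$$\Big|u_{n'}-u_n+h\sum_{j=n}^{n'-1}\mathcal F(u_j)\Big|\leq\varepsilon\big(1+h(n'-n)\big)\tag{5.2}$$
*for all $n\leq n'\leq e^{cE_\ell}$ such that $|u_j|\leq R_0$ for all $j<n'$.*

*Proof.* See Appendix A.4. ∎

Distances in this lemma and in the two theorems below are in the original units. In both theorems the primal step size is
$$\gamma=\frac1{M+1/\rho}\ \text{ if }K\geq3,\qquad \gamma=\rho\ \text{ if }K=2.\tag{5.3}$$

**Theorem 5.2.** *For every $\lambda\in(0,1/4]$ there are $c,A>0$ with the following property. Let $K\geq2$ and $\rho\beta^2\geq A\sqrt K$, let the grid have at least $A\sqrt K$ columns, and put*
$$E=d\rho\beta^2/K,\qquad R=A\rho\beta\sqrt d.$$
*Then there are a TV posterior with $cI\preceq\rho H\preceq I$, a hyperplane, and two points $\theta^\pm$ on opposite sides of it and within distance $R$ of $x^*$, such that the following holds for every $\delta\in(0,\rho]$.*

*With probability at least $1-e^{-cE}$, ULA-PDFP with step size (5.3), started at $\theta^\pm$, stays on its own side of the hyperplane and at distance at least $c\sqrt{\rho E}$ from it for all $n\leq e^{cE}$. In particular, $t_{\rm mix}(R)\geq e^{cE}$.*

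*Proof.* For $K\geq K_0$, take the cell and data of Lemma 4.3. For $2\leq K<K_0$, use Lemma 4.2. Since $\mathbf a_2\neq0$, there is a small $\zeta$ with $\zeta_1(\zeta_1+\varsigma\langle\mathbf a,\zeta\rangle_+)<0$. If $K\geq3$, take $\mu$ small. Then (4.4) holds for $y^-=y^0$ and $y^+=y^0+D^TG^{-1}\zeta$. Only finitely many $K$ are treated this way, so all constants, including a lower bound on $\mu$, depend only on $\lambda$. In every case $\ell\leq3\sqrt K$.

Let $r=T=1$, $y_1=(y^++y^-)/2$ and $\Gamma_1=(y^+-y^-)/2$. The function
$$\Phi(u)=\ell\langle D\Gamma_1,\mathcal V(y_1+\Gamma_1u)\rangle$$
is bounded by $A$ and is $A$-Lipschitz. By (4.4), $\Phi(1)-\Phi(-1)\leq-6c_1$ for a constant $c_1\in(0,1]$.

Choose $m_0=c_1$ and $b_0=-(\Phi(1)+\Phi(-1))/2$. Then $\mathcal F(1)\leq-2c_1$ and $\mathcal F(-1)\geq2c_1$. Hence there are constants $s\in(0,1/2)$ and $R_0\geq2$ with
$$\mathcal F\leq-c_1\ \text{ on }[1-s,1],\qquad \mathcal F\geq c_1\ \text{ on }[R_0-s,R_0],$$
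and with the mirrored inequalities on the negative axis.

Apply Lemma 5.1 with $u_0=1$ and a small $\varepsilon\leq c_1$. We claim that on the event (5.2), $u_n$ stays in $[1-s,R_0]$. Suppose that it first leaves at time $n'\leq e^{cE_\ell}$, through the left end. Let $n$ be the smallest index with $u_n,\dots,u_{n'}<1$. By (5.2), a single step has length at most $A\varepsilon$, with $A$ independent of $\varepsilon$. So $u_n\geq1-A\varepsilon$, and
$$u_{n'}\geq u_n-\varepsilon+(c_1-\varepsilon)h(n'-n)\geq1-(A+1)\varepsilon.$$
This is a contradiction when $(A+1)\varepsilon<s$. The right end and the start $u_0=-1$ are treated in the same way.

The hyperplane is $\{\mathsf u=0\}$. The distance bound follows from $|u_n|\geq1/2$, the Lipschitz bound on $\mathsf u$, and $E_\ell\geq E/9$. Since $E\geq A^2$, the two laws of $\theta_n$ are at distance at least $1-2e^{-cE}>1/2$ once $A$ is large. No law is within $1/4$ of both. ∎

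The posterior has standard deviation at most $m^{-1/2}=O(\sqrt\rho)$ in every direction. For exponentially many iterations, the sample means of the two runs therefore differ by at least a constant times $\sqrt E$ posterior standard deviations.

Now take $\delta=\rho$ and an admissible $\lambda\leq 1/4$. For $K\geq3$, Theorems 3.2 and 5.2 give
$$\exp\Big(c\,\frac{d\rho\beta^2}K\Big)\leq t_{\rm mix}(R)\leq A\log(d\rho\beta^2)\exp\Big(A\,\frac{d\rho\beta^2}K\Big).$$
On the same posterior, $K=1$ and $K=\infty$ mix in $A\log(d\rho\beta^2)$ iterations.

For signals with $d=\rho\beta^2$, the lower bound covers every $K$ from $3$ up to a constant times $\Lambda$, and the upper bound is logarithmic once $K\geq\Lambda$. The worst-case exponential factor therefore disappears precisely when $K$ reaches the order of $\Lambda$.

Two stable states are only one example of what the slow variable can do.

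**Theorem 5.3.** *Let $K\geq2$, $\lambda\in(0,1/4]$ and $\varepsilon\in(0,1]$. Let $F$ be a continuous vector field on the closed unit ball of $\mathbb R^r$. There are $c,A>0$ and $h_0\in(0,\varepsilon]$, depending only on these data, such that the following holds.*

*If $\rho\beta^2\geq A$ and the grid has at least $A$ columns, there are a TV posterior with $cI\preceq\rho H\preceq I$ and an affine map $\mathsf u:\mathbb R^d\to\mathbb R^r$ with this property. For each $|u_0|\leq1$ there is a starting point with $\mathsf u(\theta_0)=u_0$ such that, for every $\delta\in(0,\rho]$, ULA-PDFP with step size (5.3) satisfies*
$$\Big|u_{n'}-u_n-h\sum_{j=n}^{n'-1}F(u_j)\Big|\leq\varepsilon\big(1+h(n'-n)\big),\qquad u_n=\mathsf u(\theta_n),\quad h=h_0\delta/\rho.$$
*This holds with probability at least $1-e^{-cd\rho\beta^2}$, simultaneously for all $n\leq n'\leq e^{cd\rho\beta^2}$ up to the first exit from the ball.*

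*Proof.* Choose vectors $\mathbf w_j$ and affine functions $L_j$ such that $\frac1T\sum_j\mathbf w_jL_j(u)_+$ is within $\varepsilon/4$ of $-F$ on the ball. Use the cell of Lemma 4.2. For small $s>0$, define affine maps $\zeta^j:\mathbb R^r\to\mathbb R^2$ by
$$\zeta_1^j(u)=\varsigma s^2\langle\mathbf w_j,u\rangle,\qquad \langle\mathbf a,\zeta^j(u)\rangle=sL_j(u).$$
Put $y_j+\Gamma_ju=y^0+D^TG^{-1}\zeta^j(u)$. Then $D\Gamma_j$ is the Jacobian of $\zeta^j$, which is $O(s)$. Lemma 4.2 gives
$$(D\Gamma_j)^T\big(\mathcal V(y_j+\Gamma_ju)-\mathcal V(y^0)\big)=\omega s^3\Big(\mathbf w_jL_j(u)_++O(s)+1_{K\geq3}O(\mu/s^2)\Big).$$

Choose $s$ small, then $\mu$ small if $K\geq3$, and then $m_0$ small. Let $b_0$ cancel the terms containing $\mathcal V(y^0)$. With $a_0=3\omega s^3\leq1$, we obtain $|\mathcal F+a_0F|\leq a_0\varepsilon/2$ on the ball. Apply Lemma 5.1 with $R_0=1$ and tolerance $a_0\varepsilon/2$, and replace $h_0$ by $a_0h_0$. ∎

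For example, $F$ may have any finite number of attractors, or a stable periodic orbit, even though the posterior is strongly log-concave.

## 6. Conclusion

Truncating the proximity subproblem can cost a Langevin algorithm its fast mixing, in addition to causing a bias. For ULA-PDFP with the standard primal step size, $K\geq3$ and well-conditioned TV posteriors, the worst-case slowdown is $\exp(\Theta(d\rho\beta^2/K))$ in the range of Theorem 5.2, up to a logarithmic factor. One inner step is immune, which gives a further reason for the choice $K=1$ made in [1].

The examples are worst-case constructions. They depend on $K$, their data contain large jumps, and they need $\rho\beta^2$ to be large. The experiments in [1] have $\rho\beta^2\leq0.025$ and are not contradicted. We have not treated small $\rho\beta^2$, isotropic TV, the Metropolis-adjusted algorithm, or the lower bound for $K=2$ with the standard primal step size.

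## Appendix A. Proofs

### A.1. Lemma 3.1

Put $s_k=\gamma v_k$, $\mathcal G(s)=\gamma g^*(s/\gamma)$, $W=\lambda^{-1}I-BB^T\succeq0$ and $q=1/(1+\gamma m)$. The map $\phi(x)=x-\gamma\nabla f(x)-\alpha(x-\theta)$ has Lipschitz constant at most $1-\alpha-\gamma m\leq q$. The iteration (2.1) reads
$$x_{k+1}=\phi(x_k)-B^Ts_{k+1},\qquad Bx_{k+1}+W(s_k-s_{k+1})\in\partial\mathcal G(s_{k+1}).\tag{A.1}$$

Let $(\hat x,\hat s)$ be a fixed point, so that $\hat x=\operatorname{prox}_{\rho U}(\theta)$. Define
$$h(s)=\mathcal G(s)-\mathcal G(\hat s)-\langle B\hat x,s-\hat s\rangle\geq0,\qquad h_k=h(s_k),$$
$$e_k=|x_k-\hat x|,\qquad a_k=|x_{k+1}-x_k|,$$
$$Q_k=e_k^2+|s_k-\hat s|_W^2,\qquad d_k^2=a_k^2+|s_{k+1}-s_k|_W^2.$$
Note that $Q_0\leq|\theta-\hat x|^2+\rho\Lambda$. By (A.1), for every $s$,
$$h_{k+1}-h(s)\leq\langle x_{k+1}-\hat x,B^T(s_{k+1}-s)\rangle+\langle s_k-s_{k+1},s_{k+1}-s\rangle_W.\tag{A.2}$$

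Take $s=\hat s$, substitute $B^T(s_{k+1}-\hat s)=\phi(x_k)-\phi(\hat x)-(x_{k+1}-\hat x)$, and use $2\langle p,p'-p\rangle\leq|p'|^2-|p|^2$ in both terms. The same computation applies to the monotonicity inequality between two consecutive inclusions in (A.1). This gives two Fejér-type estimates of the kind used in [1, 2]:
$$Q_{k+1}+2h_{k+1}+(1-q^2)e_k^2\leq Q_k,\qquad d_{k+1}^2+(1-q^2)a_k^2\leq d_k^2.$$
Hence $d_k$ is nonincreasing, $d_k\leq2\sqrt{Q_0}$, and
$$\sum_{k\geq1}h_k\leq Q_0,\qquad \sum_{k\geq0}e_k^2\leq AQ_0,\qquad \sum_{k\geq j}a_k^2\leq Ad_j^2.\tag{A.3}$$

Next take $s=s_k$ in (A.2), for $k\geq1$. Since $|B^T(s_{k+1}-s_k)|\leq a_{k-1}+a_k$ and $a_k\leq e_k+e_{k+1}$, we get
$$d_k^2\leq h_k-h_{k+1}+e_{k+1}a_{k-1}+(e_k+2e_{k+1})a_k.$$
Given $n\geq1$, choose $j\in[n+1,2n]$ with $h_j\leq Q_0/n$. Summing from $j$ to $4n$ and using the Cauchy–Schwarz inequality with (A.3) yields
$$2n\,d_{4n}^2\leq Q_0/n+A\sqrt{Q_0}\,d_n.$$
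We may assume $Q_0>0$. The numbers $t_n=nd_n/\sqrt{Q_0}$ satisfy $t_1\leq2$ and $t_{4n}^2\leq A(1+t_n)$. So they are bounded along powers of $4$, and monotonicity gives $d_n\leq A\sqrt{Q_0}/n$ for all $n\geq1$.

Finally, by (A.3) some $j\in[K/2,K]$ has $e_j^2\leq AQ_0/K$. For this $j$,
$$|x_K-x_j|^2\leq K\sum_{k\geq j}a_k^2\leq AKd_j^2\leq AQ_0/K.\qquad∎$$

### A.2. Theorem 3.2

We combine a coupling by change of drift [15] with the form of Harris' argument given in [14]. Put $V(\theta)=|\theta-x^*|^2/\rho$ and $b=\Lambda+d$. Let $\chi=0$ if $K\in\{1,\infty\}$, and $\chi=1/K$ otherwise.

*Drift.* We have $\gamma\nabla f(x^*)=-B^Ts^*$ for some $|s^*|\leq\gamma C$. Therefore
$$|x_{k+1}-x^*|\leq(1-\alpha-\gamma m)|x_k-x^*|+\alpha|\theta-x^*|+2\sqrt{\rho\Lambda}.$$
By induction, $|x_K-x^*|\leq q|\theta-x^*|+A\sqrt{\rho\Lambda}$. For $K\in\{1,\infty\}$ this bound is immediate under the relaxed condition on $\gamma$. It follows that
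$$\mathbf PV\leq(1-c\tau)V+A\tau b,\qquad \mathbf P^nV\leq e^{-c\tau n}V+A_1b\tag{A.4}$$
for a constant $A_1$. The chain is Feller, so it has an invariant law $\nu_K$ with $\int V\,d\nu_K\leq A_1b$. This law is unique because the transition density is positive.

*Approximate contraction.* We claim that
$$|x_K(\theta)-x_K(\theta')|\leq q|\theta-\theta'|+\sqrt{A\rho\chi\,\big(V(\theta)+V(\theta')+\Lambda\big)}.\tag{A.5}$$
The exact operator is $q$-Lipschitz, and $|\theta-\operatorname{prox}_{\rho U}(\theta)|\leq|\theta-x^*|$. With Lemma 3.1 this proves (A.5) for $K\geq2$.

For $K=1$, let $\Delta$ denote differences between two runs. Monotonicity in (A.1) gives $\langle\Delta x_1,\Delta w_0-\Delta x_1\rangle\geq0$. Hence $|\Delta x_1|\leq|\Delta w_0|\leq q|\Delta\theta|$.

*Overlap.* Let $b_1=A_1b+R^2/\rho$, and start two chains with $V(\theta_0)+V(\theta_0')\leq8b_1$. Drive them with the same noise. By (A.5), the quantity $D_n=\mathbb E|\theta_n-\theta_n'|^2/\rho$ satisfies
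$$D_{n+1}\leq(1-c\tau)D_n+A\tau\chi\,\mathbb E\big[V(\theta_n)+V(\theta_n')+\Lambda\big].$$
By (A.4), after $n_1=\lceil A\tau^{-1}\log(2+b_1)\rceil$ steps we have $\mathbb EV(\theta_{n_1})\leq Ab$ and $D_{n_1}\leq1+A\chi b$.

Condition on the two states at this time, call their difference $\Delta$, and restart the clock. Let $n_2=\lceil1/\tau\rceil$ and $Y_j=\theta_j+(1-j/n_2)\Delta$. This process starts at the second state and ends at $\theta_{n_2}$. Its transitions are Gaussian with covariance $2\delta I$. Their means differ from those of $\mathbf P(Y_j,\cdot)$ by at most
$$2\tau|\Delta|+\tau|x_K(\theta_j)-x_K(Y_j)|.$$
Each step contributes the squared difference of means, divided by $4\delta$, to the relative entropy. By (A.4), (A.5) and the joint convexity of relative entropy, the kernel $\mathbf Q=\mathbf P^{n_1+n_2}$ satisfies
$$\mathrm{KL}\big(\mathbf Q(\theta_0,\cdot)\,\|\,\mathbf Q(\theta_0',\cdot)\big)\leq A(1+\chi b)$$
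for the original starting points. A maximal coupling therefore succeeds with probability at least $\epsilon=\frac12e^{-A(1+\chi b)}$.

*Conclusion.* We have $\mathbf QV\leq V/2+b_1$. Consider the cost $1_{\theta\neq\theta'}(1+s)$, where $s=\epsilon(V(\theta)+V(\theta'))/(4b_1)$. After one maximally coupled step of $\mathbf Q$, its expectation is at most $1-\epsilon/2+s/2$ if $s\leq2\epsilon$, and at most $1+3s/4$ otherwise. Both are at most $(1-\epsilon/4)(1+s)$.

If $|\theta-x^*|\leq R$ and $\theta'\sim\nu_K$, the initial expected cost is at most $3/2$. Thus $\lceil8/\epsilon\rceil$ steps of $\mathbf Q$ suffice. ∎

### A.3. Lemma 4.3

Let $S_0\geq6$ be an absolute constant, fixed below. Put
$$L=\lfloor\sqrt{\lambda K/S_0}\rfloor,\qquad \ell=2L,\qquad t_k=\lambda k/L^2,\qquad S=t_K.$$
For large $K$ we have $S\in[S_0,S_0+1]$. Index the edges of the cell by $|i|<L$. For $1\leq j<L$, let
$$\omega_j=4\sin^2\frac{j\pi}{2L}\in\Big[\frac{4j^2}{L^2},\frac{\pi^2j^2}{L^2}\Big].$$

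We consider vectors $w$ of mean zero whose differences $z=Dw$ are
$$z_i=\frac aL1_{i=0}-b\,\omega_1\sin\frac{\pi|i|}L.$$
The run "$-$" has $(a,b)=(1,0)$. The run "$+$" has $a=110$ and some $b\in[0,1]$. Define $y^\pm$ by (4.3). These vectors have mean zero and bounded entries.

*Step 1: the central edge.* Let $X_k=1-v_k$, with boundary values $X_{0,\pm L}=1$ and $X_{k,\pm L}=0$ for $k\geq1$. Writing $\partial^2$ for the second difference in $i$, the vector $X_{k+1}$ is $X_k+\lambda(\partial^2X_k-z)$ clipped to $[0,2]$. This update preserves order.

Since $a\geq2\pi b$, the function $1+b\sin(\pi|i|/L)\leq2$ is a supersolution. So clipping at $2$ has no effect. Clipping at $0$ has no effect for $i\neq0$, because $z_i\leq0$ there. The update is therefore linear away from the central edge.

Let $a'=a-\pi^2b$. The function
$$(1-a't_k)_++\frac{a|i|(L-|i|)}{2L^2}$$
is nonnegative and dominates the initial and boundary values. Its second difference minus $z$ is at most $-a'/L^2$. Hence it is a supersolution.

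For the run "$-$", the function
$$\frac12+\frac{|i|}{2L}-\frac{i^2}{L^2}-2t_k$$
lies below the initial and boundary values. Its second difference minus $z$ equals $-2/L^2$, so it is a subsolution. Evaluating at $i=0$ gives
$$(\tfrac12-2t_k)_+\leq X^-_{k,0}\leq(1-t_k)_+,\qquad 0\leq X^+_{k,0}\leq(1-100t_k)_+.\tag{A.6}$$

*Step 2: sine expansion.* Let $\Delta_k=v_k^+-v_k^-$. By (A.6), $|\Delta_{k,0}|\leq1$, and $\Delta_{k,0}=0$ once $t_k\geq1$. For $i\neq0$, write $\Delta_{k,i}=\sum_{j=1}^{L-1}c_{k,j}\sin(j\pi|i|/L)$. Then $c_{0,j}=0$ and
$$c_{k+1,j}=(1-\lambda\omega_j)c_{k,j}+\frac{2\lambda}L\sin\Big(\frac{j\pi}L\Big)\Delta_{k,0}-\lambda b\omega_11_{j=1}.\tag{A.7}$$
Since $0\leq1-\lambda\omega_j\leq e^{-4j^2\lambda/L^2}$, there is an absolute constant $A$ with
$$|c_{k,j}|\leq Aj\,e^{-4j^2(t_k-2)}\qquad(j\geq2,\ t_k\geq3).\tag{A.8}$$

With $p=1-\lambda\omega_1$, the first coefficient is
$$c_{K,1}=p^K\Xi(b)-b(1-p^K),\qquad \Xi(b)=\frac{2\lambda}L\sin\Big(\frac\pi L\Big)\sum_kp^{-1-k}\Delta_{k,0}.$$
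The function $\Xi$ is continuous, and for large $L$ it is bounded by an absolute constant. By (A.6) and convergence of Riemann sums, uniformly in $b$,
$$\Xi(b)\geq2\pi\int_0^1e^{\pi^2t}\big[(\tfrac12-2t)_+-(1-100t)_+\big]dt-o(1)\geq2\pi\Big(\frac1{16}-\frac{e^{0.1}}{200}\Big)-o(1).$$
For large $L$ this exceeds $1/3$, and also $e^{-10S}\leq p^K\leq e^{-4S}$.

If $S_0$ is large, $c_{K,1}-b/2$ is positive at $b=0$ and negative at $b=1$. We choose $b$ with $c_{K,1}=b/2$. Then $b\geq\frac29e^{-10S}$.

*Step 3: the inner product.* By (4.3), $\zeta=D(y^+-y^-)$ equals $z^+-z^-+G\Delta_K$. Since $\Delta_{K,0}=0$, orthogonality and (A.8) give
$$\langle\Delta_K,\zeta\rangle=-\frac{L\omega_1b^2}4+L\sum_{j\geq2}\omega_jc_{K,j}^2\leq\frac1L\Big(-\frac4{81}e^{-20S}+Ae^{-32S}\Big),$$
with $A$ absolute. We fix $S_0$ so large that this is at most $-c/L$. Moreover,
$$\|\zeta\|_1\leq\frac AL+\sum_j|c_{K,j}|\Big(2L\omega_j+\frac{2\pi j}L\Big)\leq\frac AL,$$
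which is the second bound in (4.4).

For $k\geq K/2$, (A.7) and (A.8) give $\|\Delta_{k+1}-\Delta_k\|_\infty\leq A/L^2$. The weights in $\mathcal V$ are $2^{k-K}$, so
$$\|\mathcal V(y^+)-\mathcal V(y^-)-2\Delta_K\|_\infty\leq A\big(L^{-2}+2^{-K/2}\big).$$
This tends to zero as $K\to\infty$, and the last bound in (4.4) follows. ∎

### A.4. Lemma 5.1

We use the units of Section 4. The noise in (2.2) becomes $\sigma\sqrt\tau\,\xi_n$, where $\sigma^2=2/(\alpha^2\rho\beta^2)\leq8/(\rho\beta^2)$. Let $\kappa>0$ be a small constant and put $h_0=\kappa^2$. Constants implied by $O(\cdot)$ depend only on the data listed in the lemma, and not on $\kappa$.

*Step 1: the posterior.* In every row, leave the first $r$ pixels free. Then place as many groups of $T$ consecutive cells as fit before the last pixel. The number $N$ of cells satisfies $d/(2\ell)\leq N\leq d/\ell$. Assign the pairs $(y_j,\Gamma_j)$ cyclically, and write $(y_i,\Gamma_i)$ for the pair of cell $i$.

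Call an edge *outer* if it does not lie inside a cell. Since all rows have the same layout, there is an image $o$ for which $Bo$ is the indicator of the outer edges. On each cell, $\mathbf c=B^TBo$ equals $\mathbf e$ plus a multiple of $\mathbf 1$.

Let $\varkappa=\kappa\sqrt{\ell/N}$. Define $\Psi\in\mathbb R^{d\times r}$ to equal $\varkappa\Gamma_i$ on cell $i$, to equal $(I-\varkappa^2\sum_i\Gamma_i^T\Gamma_i)^{1/2}$ on the first $r$ pixels of the first row, and to vanish elsewhere. The rows of $\Gamma_i$ have norm at most $A_0/\ell$, so the matrix under the root is $I-O(\kappa^2)$. Thus $\Psi$ is well defined, and $\Psi^T\Psi=I$.

Take $Jo$ as the origin of coordinates, where $J$ is chosen in Step 5. Let $\Theta=\sum_{k=1}^K(1-\alpha)^{K-k}\in[1,2]$, and set
$$\epsilon=\frac{\kappa^2m_0}\Theta,\qquad \gamma H=\mu I-(\mu-\epsilon)\Psi\Psi^T,\qquad \gamma\nabla f(x)=\gamma Hx-\mathbf l,\qquad \mathsf u(x)=\varkappa\Psi^Tx.$$
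On cell $i$, let $\mathbf l$ equal $\mu y_i+\mathbf c-\mathbf e$. On the first $r$ pixels, choose it so that $\mathsf u(\mathbf l-\mathbf c)=-\kappa^2b_0/\Theta$. Elsewhere let it vanish. The stated bounds on $H$ and $\mathsf u$ hold for small $\kappa$.

Write $\vartheta_i(u)=\vartheta(y_i+\Gamma_iu)$. Let $\theta_0$ equal $\vartheta_i(u_0)$ on cell $i$. Choose its first $r$ pixels so that $\mathsf u(\theta_0)=u_0$, and let it vanish elsewhere.

In (4.1), $x_K$ is a scalar multiple of $\theta$, with factor in $[0,q_0]$, plus a vector with entries $O(1+\|y\|_\infty)$. So $\vartheta_i(u_0)$ has bounded entries, and $|\theta_0|+|\mathbf l|\leq A\sqrt d$. Also $\gamma Hx^*=\mathbf l-B^Tv^*$ with $\|v^*\|_\infty\leq1$, so $|x^*|\leq A\sqrt d$. This proves the bound on $|\theta_0-x^*|$.

*Step 2: one outer step.* Until Step 5 we modify the algorithm by setting the outer dual variables to $1$ for $k\geq1$. The modified chain does not depend on $J$. On cell $i$, the inner iteration is exactly (4.1), with data
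$$y_i+(1-\epsilon/\mu)\Gamma_i\mathsf u(x_k)$$
in step $k$. Let $u=\mathsf u(\theta)$, with $|u|\leq R_0$. Then
$$\mathsf u(x_{k+1})-u=(1-\alpha)(\mathsf u(x_k)-u)-\epsilon\,\mathsf u(x_k)-\frac{\kappa^2b_0}\Theta-\kappa^2\frac\ell N\sum_i(D\Gamma_i)^Tv_{k+1,i}.$$
The last term has norm at most $\kappa^2A_0$, and $\alpha\geq1/2$. Hence $\mathsf u(x_k)-u=O(\kappa^2)$ for all $k$.

We can now compare cell $i$, by Lemma 4.1, with the run from $\vartheta_i(u)$. Put $\mathcal D(x,u)=\frac1N\sum_i\|x_i-\vartheta_i(u)\|_*$, where $x_i$ is the restriction of $x$ to cell $i$. We obtain
$$\mathcal D(x_K,u)\leq q_0\mathcal D(\theta,u)+O(\kappa^2),\tag{A.9}$$
$$\mathsf u(x_K)-u=-\kappa^2\Big(\mathcal F(u)+O\big(\mathcal D(\theta,u)+\kappa^2\big)\Big).\tag{A.10}$$

*Step 3: the noise.* Let $Z_0=0$ and $Z_{n+1}=(1-\tau)Z_n+\sigma\sqrt\tau\,\xi_n$. Each $Z_n$ is an isotropic Gaussian vector with coordinate variance at most $\sigma^2$. Consider the inequalities
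$$\frac1N\sum_i\|Z_{n,i}\|_*\leq\kappa,\quad |\mathsf u(Z_n)|\leq\kappa,\quad |Z_n|\leq\sqrt d,\quad \Big|\sigma\sqrt\tau\sum_{j=n}^{n'-1}\mathsf u(\xi_j)\Big|\leq\kappa\big(1+h(n'-n)\big).\tag{A.11}$$

We have $\ell\sigma^2/N\leq16/E_\ell$. By (4.2) and Doob's inequality, the first quantity has mean at most $4\sigma\sqrt\ell$. This is at most $\kappa/2$ when $\rho\beta^2\geq A\ell$. As a function of a standard Gaussian vector, that quantity is $8E_\ell^{-1/2}$-Lipschitz.

The Gaussian vectors in the second and fourth inequalities have coordinate variances at most $16\kappa^2/E_\ell$ and $16h(n'-n)/E_\ell$. The third quantity has mean at most $\sqrt d/2$ and is $\sigma$-Lipschitz.

By Gaussian concentration, each inequality therefore fails with probability at most $Ae^{-c'E_\ell}$, uniformly in $n,n',\tau$. Our hypotheses make $E_\ell$ as large as we wish. With $c=c'/4$, a union bound shows that (A.11) holds for all $n\leq n'\leq e^{cE_\ell}$ with probability at least $1-e^{-cE_\ell}$. We work on this event.

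*Step 4: tracking.* Put $\tilde\theta_n=\theta_n-Z_n$, $\tilde u_n=\mathsf u(\tilde\theta_n)$ and $e_n=\mathcal D(\tilde\theta_n,\tilde u_n)$. Then $e_0=0$ and
$$\tilde\theta_{n+1}=(1-\tau)\tilde\theta_n+\tau x_K(\theta_n).$$
As long as $|u_n|\leq R_0$, we have $|\tilde u_n-u_n|\leq\kappa$ and $|\tilde u_{n+1}-\tilde u_n|=O(\tau\kappa)$. The maps $\vartheta_i$ are $O(1)$-Lipschitz. Hence $\mathcal D(\theta_n,u_n)\leq e_n+O(\kappa)$, and (A.9) gives
$$e_{n+1}\leq(1-\tau+\tau q_0)e_n+O(\tau\kappa).$$
It follows that $e_n=O(\kappa)$. By (A.10),
$$u_{n+1}=u_n-h\big(\mathcal F(u_n)+O(\kappa)\big)+\sigma\sqrt\tau\,\mathsf u(\xi_n).$$
Summing and using (A.11) proves (5.2) for the modified chain, once $\kappa$ is small enough.

*Step 5: removing the modification.* For the modified chain, $x_K(\theta)$ is the sum of a bounded term and a symmetric linear map applied to $\theta$. The eigenvalues of this map correspond to $s\in\{\epsilon,\mu\}$. They lie in $[0,1-s]$ for type I and equal $1-s+s^2$ for type II. So the map has norm less than $1$.

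On the event (A.11), all outer and inner iterates are therefore bounded by a number that does not depend on $n$, $\tau$, $u_0$ or $J$. In the true algorithm, the argument of $\Pi$ on an outer edge is $\lambda J$ plus a linear function of these iterates. For large $J$ it exceeds $1$. By induction on $n$ and $k$, the true and modified chains coincide up to time $e^{cE_\ell}$. ∎
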